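\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algcompatible}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title{A Short Convergence Proof for the Proximal Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Takeuchi's theorem that the inexact proximal method of multipliers for minimizing $f(x)+\phi(Ex)$ converges to a pair of primal and dual solutions.

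The proof rests on one inequality. Take the distance from the iterate to a saddle point and add the tolerances that have not yet been spent. At every step, the square of this sum drops by at least the square of the scaled optimality residual, with no error term. The argument uses no maximal monotonicity, no resolvent and no lemma on perturbed sequences. It also gives convergence under the sharp condition $\sum_k c_k^2=\infty$ on the penalty parameters.
\end{abstract}

\section{Introduction}
This note concerns the convex optimization problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x)+\phi(Ex), \tag{$\mathcal P$}
\end{equation}
where $f\colon\R^n\to\R$ is convex and continuously differentiable, $\phi\colon\R^m\to\R\cup\{+\infty\}$ is proper, closed and convex, and $E$ is an $m\times n$ matrix. The proximal method of multipliers was introduced by Rockafellar \cite{R76b} for problems with inequality constraints. Each step approximately minimizes an augmented Lagrangian plus a proximal term and then updates the multiplier. Takeuchi \cite{T} formulated the method for \eqref{P} with the augmented Lagrangian of Fortin \cite{F}. The main theorem of that paper \cite[Thm.~3.1]{T} asserts that, under relative interior conditions, the iterates $z_k=(x_k,\lambda_k)$ converge to a pair of primal and dual solutions. The solutions need not be unique. The penalty parameters $c_k$ are bounded away from zero, and the tolerances $\epsilon_k$ are summable.

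\medskip\noindent
\textbf{The existing arguments}

The proof in \cite{T} follows \cite{R76b}. The subdifferential of the Lagrangian is maximal monotone \cite{R70}, so by Minty's theorem \cite{Mi} it has everywhere defined, nonexpansive resolvents. Each iterate is compared with an exact resolvent step, and the convergence theorem for the inexact proximal point algorithm \cite[Thm.~1]{R76a} is then invoked.

Resolvents can be avoided by comparing each iterate only with a solution $\bar z$, as in \cite{E,BLY}. The errors then remain to be controlled. With or without resolvents, the standard quasi-Fej\'er analysis \cite{C} does this in two passes; see \cite[proof of Thm.~3.1]{CM} for a recent instance. Writing $d_k=\|z_k-\bar z\|$ and $g_k$ for the residual, one derives two recursions of the form
\begin{equation}\label{two}
d_{k+1}\le d_k+\epsilon_k,\qquad
d_{k+1}^2+c_k^2\|g_{k+1}\|^2\le d_k^2+2\epsilon_kd_k+\epsilon_k^2 .
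\end{equation}
A lemma on almost decreasing sequences, applied to the first, shows that $d_k$ converges. The resulting bound on $d_k$ is then inserted into the second to control its error terms.

\medskip\noindent
\textbf{Contributions}
\begin{enumerate}
\item We prove Takeuchi's theorem from the single inequality
\[
R_{k+1}^2+c_k^2\|g_{k+1}\|^2\le R_k^2,\qquad\text{where}\quad R_k=d_k+\sum_{j\ge k}\epsilon_j .
\]
It is derived directly from the stopping test. It replaces both the operator theory and the two passes through \eqref{two}: once it is known, the inexact method is analyzed as if the subproblems were solved exactly.
\item Without additional steps, the proof covers weaker hypotheses than those of \cite{T}. The function $f$ need not be twice differentiable, and $\liminf_k c_k>0$ is relaxed to $\sum_kc_k^2=\infty$. An explicit bound on the residual also follows.
\end{enumerate}

Most of the ingredients are known. The reading of the stopping test as a perturbed inclusion is Rockafellar's \cite{R76a,R76b}. The closest resolvent-free treatments of summable errors that we know are those of Eckstein \cite{E} and of Brito, Lara and Yuan \cite{BLY}. Direct analyses of multiplier methods appear in \cite{ShT,SaT} for exact steps and in \cite{EY} for a relative error criterion. Applying a monotone estimate a second time, at a cluster point, is the classical Fej\'er argument. The condition $\sum_kc_k^2=\infty$ is due to Br\'ezis and Lions \cite{BL} for the proximal point algorithm. Bounds involving the square of an initial distance plus accumulated errors occur, for example, in \cite{SLB}. Finally, adding the tail of a series is the usual way to prove the lemma on almost decreasing sequences. Our observation is that, if the tail is added \emph{before squaring}, the residual term survives and the error terms disappear. We are not aware of an earlier proof arranged in this way.

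Section~2 recalls the optimality system and the Moreau envelope, and section~3 proves the theorem. The two textbook results stated in section~2 are proved in the Appendix, so that no result of \cite{T} and no duality theorem is assumed.

\section{Preliminaries}
All spaces, including products, carry the Euclidean inner product and norm. We write $\dom h$, $h^*$ and $\partial h$ for the effective domain, the conjugate and the subdifferential of a proper closed convex function $h$, and $\ri$ for the relative interior. Recall that $\partial f(x)=\{\nabla f(x)\}$. The next three properties are immediate from the definitions.

\smallskip\noindent
\textbf{Monotonicity.} If $\mu\in\partial h(u)$ and $\mu'\in\partial h(u')$, then $\ip{\mu-\mu'}{u-u'}\ge0$. (Add the two subgradient inequalities.)

\noindent
\textbf{Closedness.} If $\mu_j\in\partial h(u_j)$ and $(u_j,\mu_j)\to(u,\mu)$, then $\mu\in\partial h(u)$. (Take the lower limit in the subgradient inequality.)

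\noindent
\textbf{Fenchel--Young inequality.} $h(u)+h^*(\mu)\ge\ip{\mu}{u}$, with equality exactly when $\mu\in\partial h(u)$.

\subsection{Dual problem and the optimality system}
The dual of \eqref{P} is
\begin{equation}\label{D}
\max_{\lambda\in\R^m}\,-f^*(-E^\top\lambda)-\phi^*(\lambda). \tag{$\mathcal D$}
\end{equation}
Let $S$ be the set of pairs $(x,\lambda)$ that solve the optimality system
\begin{equation}\label{kkt}
\nabla f(x)+E^\top\lambda=0,\qquad \lambda\in\partial\phi(Ex).
\end{equation}
These are the saddle points of the Lagrangian $f(x)+\ip{\lambda}{Ex}-\phi^*(\lambda)$. For every $(x,\lambda)$, the Fenchel--Young inequality gives
\[
\bigl[f(x)+f^*(-E^\top\lambda)\bigr]+\bigl[\phi(Ex)+\phi^*(\lambda)\bigr]\ge-\ip{\lambda}{Ex}+\ip{\lambda}{Ex}=0,
\]
with equality on $S$. Hence, if $(x,\lambda)\in S$, then $x$ solves \eqref{P} and $\lambda$ solves \eqref{D}.

The relative interior conditions are:
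\begin{itemize}
\item[(A1)] $Ex\in\ri(\dom\phi)$ for some $x\in\R^n$.
\item[(A2)] $\lambda\in\ri(\dom\phi^*)$ and $-E^\top\lambda\in\ri(\dom f^*)$ for some $\lambda\in\R^m$.
\end{itemize}
Here, as in \cite{T}, they serve only to supply a saddle point, through the following classical result \cite[\S31]{CA} (see Appendix~A).

\begin{proposition}\label{prop:exist}
If {\rm(A1)} and {\rm(A2)} hold, then $S\neq\emptyset$.
\end{proposition}

\begin{remark}
In \cite{T}, the first part of (A2) is printed as $-\lambda\in\ri(\dom\phi^*)$. This sign does not match \eqref{D} and has to be corrected. Indeed, for $n=m=1$, $E=1$ and $f(x)=\phi(x)=x$, both (A1) and the printed condition (with $\lambda=-1$) hold, yet \eqref{P} is unbounded below.
\end{remark}

\subsection{Moreau envelope and the augmented Lagrangian}
For $c>0$ and $v\in\R^m$, the closed, strongly convex function $u\mapsto\phi(u)+\frac c2\|u-v\|^2$ has a unique minimizer $\prox_{\phi/c}(v)$. Its minimum value is the Moreau envelope $\phi_c(v)$. Fortin's augmented Lagrangian is
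\[
L_c(x,\lambda)=f(x)+\phi_c(Ex+\lambda/c)-\tfrac1{2c}\|\lambda\|^2 .
\]
Its gradient is computed from a classical result of Moreau \cite{Mo} (see Appendix~B).

\begin{proposition}\label{prop:moreau}
If $p=\prox_{\phi/c}(v)$, then $\nabla\phi_c(v)=c(v-p)\in\partial\phi(p)$.
\end{proposition}

\section{The proximal method of multipliers}
Algorithm~\ref{alg} is the method of \cite{T}. It does not matter how $x_{k+1}$ is found, provided that it passes the test \eqref{stop}.

\begin{algorithm}[ht]
\caption{The proximal method of multipliers}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $r\ge0$, parameters $c_k>0$, tolerances $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$, and any $z_0=(x_0,\lambda_0)$.
\STATE For $k=0,1,\dots$, find an approximate minimizer $x_{k+1}$ of $L_{c_k}(x,\lambda_k)+\frac1{2c_k}\|x-x_k\|^2$ such that
\begin{equation}\label{stop}
\bigl\|\nabla_xL_{c_k}(x_{k+1},\lambda_k)+c_k^{-1}(x_{k+1}-x_k)\bigr\|\le\frac{\epsilon_k}{c_k}\min\bigl(1,\|z_{k+1}-z_k\|^r\bigr),
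\end{equation}
where $z_{k+1}=(x_{k+1},\lambda_{k+1})$ and
\begin{equation}\label{update}
p_{k+1}=\prox_{\phi/c_k}(Ex_{k+1}+\lambda_k/c_k),\qquad
\lambda_{k+1}=\lambda_k+c_k(Ex_{k+1}-p_{k+1}).
\end{equation}
\end{algorithmic}
\end{algorithm}

Since $\liminf_kc_k>0$ implies $\sum_kc_k^2=\infty$, the following statement contains \cite[Thm.~3.1]{T}.

\begin{theorem}\label{thm}
Assume {\rm(A1)} and {\rm(A2)}, or merely that $S\ne\emptyset$. If $\sum_kc_k^2=\infty$, then every sequence $\{z_k\}$ generated by Algorithm~\ref{alg} converges to a point of $S$. In particular, $x_k$ tends to a solution of \eqref{P} and $\lambda_k$ tends to a solution of \eqref{D}.
\end{theorem}

We measure the violation of \eqref{kkt} by the residual
\[
g_k=\bigl(\nabla f(x_k)+E^\top\lambda_k,\ p_k-Ex_k\bigr),\qquad k\ge1 .
\]
Proposition~\ref{prop:moreau} at $v=Ex_{k+1}+\lambda_k/c_k$ shows that $\nabla_xL_{c_k}(x_{k+1},\lambda_k)=\nabla f(x_{k+1})+E^\top\lambda_{k+1}$ and that
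\begin{equation}\label{sub}
\lambda_{k+1}\in\partial\phi(p_{k+1}).
\end{equation}
Thus the first block of $z_{k+1}+c_kg_{k+1}-z_k$ is $c_k$ times the vector tested in \eqref{stop}. The second block vanishes by \eqref{update}, so
\begin{equation}\label{step}
\|z_{k+1}+c_kg_{k+1}-z_k\|\le\epsilon_k .
\end{equation}

\begin{lemma}\label{lem}
Put $\sigma_k=\sum_{j\ge k}\epsilon_j$ and $R_k(z)=\|z_k-z\|+\sigma_k$. For every $\bar z=(\bar x,\bar\lambda)\in S$ and every $k\ge0$,
\begin{equation}\label{key}
R_{k+1}(\bar z)^2+c_k^2\|g_{k+1}\|^2\le R_k(\bar z)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting $\nabla f(\bar x)+E^\top\bar\lambda=0$ from the first block of $g_{k+1}$, we find
\[
\ip{g_{k+1}}{z_{k+1}-\bar z}
=\ip{\nabla f(x_{k+1})-\nabla f(\bar x)}{x_{k+1}-\bar x}
+\ip{\lambda_{k+1}-\bar\lambda}{p_{k+1}-E\bar x}.
\]
Both terms are nonnegative by monotonicity, in view of \eqref{kkt} and \eqref{sub}. Hence the numbers $a=\|z_{k+1}-\bar z\|$ and $b=\|z_{k+1}+c_kg_{k+1}-\bar z\|$ satisfy $b^2\ge a^2+c_k^2\|g_{k+1}\|^2$, and in particular $b\ge a$. By \eqref{step} we have $b\le\|z_k-\bar z\|+\epsilon_k$, that is, $b+\sigma_{k+1}\le R_k(\bar z)$. Therefore
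\[
R_k(\bar z)^2-R_{k+1}(\bar z)^2\ge(b+\sigma_{k+1})^2-(a+\sigma_{k+1})^2\ge b^2-a^2\ge c_k^2\|g_{k+1}\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $\bar z\in S$, which exists by Proposition~\ref{prop:exist} or by assumption. By \eqref{key}, the sequence $\{z_k\}$ is bounded and
\begin{equation}\label{sum}
\sum_{k\ge0}c_k^2\|g_{k+1}\|^2\le R_0(\bar z)^2 .
\end{equation}
Since $\sum_kc_k^2=\infty$, there is a subsequence along which $g_k\to0$ and $z_k$ tends to some $z_\infty=(x_\infty,\lambda_\infty)$. The first block of $g_k$ gives $\nabla f(x_\infty)+E^\top\lambda_\infty=0$. The second gives $p_k\to Ex_\infty$ along the subsequence, so $\lambda_\infty\in\partial\phi(Ex_\infty)$ by \eqref{sub} and closedness. Thus $z_\infty\in S$.

Now \eqref{key} applies to $z_\infty$. The sequence $R_k(z_\infty)$ is therefore nonincreasing, and it tends to $0$ along the subsequence. Hence $\|z_k-z_\infty\|\le R_k(z_\infty)\to0$.
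\end{proof}

We close the section with a bound on the residual and with the sharpness of the condition on $\{c_k\}$.

\begin{corollary}
Let $\{c_k\}$ be any sequence of positive numbers.
\begin{enumerate}
\item For every $\bar z\in S$ and $N\ge1$,
\[
\min_{1\le k\le N}\|g_k\|\le\frac{\|z_0-\bar z\|+\sum_{j\ge0}\epsilon_j}{(c_0^2+\dots+c_{N-1}^2)^{1/2}} .
\]
\item If $\sum_kc_k^2<\infty$, then the conclusion of Theorem~\ref{thm} fails for a problem satisfying {\rm(A1)} and {\rm(A2)}, even with exact minimization.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{sum}, whose derivation did not use $\sum_kc_k^2=\infty$.

For the second we use the familiar example of a plane rotation. Let $n=m=1$, $E=1$, $f=0$, and let $\phi$ be the indicator function of $\{0\}$. Then (A1) and (A2) hold, and $0$ is the only solution of \eqref{P} and of \eqref{D}. Here $p_k=0$, so $g_k=(\lambda_k,-x_k)$ is orthogonal to $z_k$ and has the same norm. With $\epsilon_k=0$, \eqref{step} gives $\|z_k\|^2=(1+c_k^2)\|z_{k+1}\|^2$. Since $\prod_k(1+c_k^2)<\infty$, the iterates do not tend to $0$ unless $z_0=0$.
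\end{proof}

\section*{Conclusion}
The convergence of the inexact proximal method of multipliers follows from the inequality \eqref{key}, used once at an arbitrary saddle point and once at a cluster point. Since only the test \eqref{stop} enters, the proof applies with any solver for the subproblems, including the Newton method studied separately in \cite[Sect.~4]{T}.

\section*{Appendix}
For completeness we include the standard proofs of the two propositions of section~2.

\subsection*{A. Proof of Proposition~\ref{prop:exist}}
We use three basic facts of finite-dimensional convexity.
\begin{itemize}
\item If $h$ is proper, closed and convex, then so is $h^*$, and $h^{**}=h$ \cite[Thm.~12.2]{CA}.
\item For convex sets $C$ and $C'$, one has $\ri(C+C')=\ri C+\ri C'$ \cite[Cor.~6.6.2]{CA}.
\item A convex function with values in $[-\infty,+\infty]$ that is finite at a relative interior point of its domain has a subgradient there \cite[Thms.~7.2 and 23.4]{CA}.
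\end{itemize}

Let $h(x,p)=f(x)+\phi(p)$ and $V=\{(x,Ex)\mid x\in\R^n\}$, so that $h^*(u,\lambda)=f^*(u)+\phi^*(\lambda)$ and $V^\perp=\{(-E^\top\lambda,\lambda)\mid\lambda\in\R^m\}$. Conditions (A1) and (A2) say that $V$ meets $\ri(\dom h)$ and $V^\perp$ meets $\ri(\dom h^*)$. Since $h(y)+h^*(s)\ge0$ for $y\in V$ and $s\in V^\perp$, the numbers $\alpha=\inf_Vh$ and $\beta=\inf_{V^\perp}h^*$ are finite and $\alpha+\beta\ge0$.

The convex function $\nu(w)=\inf_{y\in V}h(w+y)$ has domain $\dom h+V$, whose relative interior contains $0$, and $\nu(0)=\alpha$. It therefore has a subgradient $\bar s$ at $0$:
\[
h(w)\ge\nu(w)\ge\alpha+\ip{\bar s}{w}\qquad\text{for all }w.
\]
As $\nu$ is constant on $V$, we have $\bar s\in V^\perp$. The same argument for $h^*$ and $V^\perp$ gives $\bar y\in V$ with $h^*(s)\ge\beta+\ip{s}{\bar y}$ for all $s$, whence $h(\bar y)=h^{**}(\bar y)\le-\beta\le\alpha$. Since $\ip{\bar s}{\bar y}=0$, the displayed inequality now shows that $\bar s\in\partial h(\bar y)$. With $\bar y=(\bar x,E\bar x)$ and $\bar s=(-E^\top\bar\lambda,\bar\lambda)$, this is \eqref{kkt}. \qed

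\subsection*{B. Proof of Proposition~\ref{prop:moreau}}
Put $\mu=c(v-p)$. For $u\in\dom\phi$ and $t\in(0,1]$, compare the minimizer $p$ with $p+t(u-p)$, use the convexity of $\phi$ and divide by $t$. This gives
\[
0\le\phi(u)-\phi(p)-\ip{\mu}{u-p}+\tfrac{ct}2\|u-p\|^2 .
\]
Letting $t\downarrow0$ yields $\phi(u)\ge\phi(p)+\ip{\mu}{u-p}$, that is, $\mu\in\partial\phi(p)$. For $d\in\R^m$, add to this the inequality $\frac c2\|v+d-u\|^2\ge\frac c2\|v-p\|^2+\ip{\mu}{d+p-u}$ and minimize over $u$. We obtain the left half of
\[
0\le\phi_c(v+d)-\phi_c(v)-\ip{\mu}{d}\le\tfrac c2\|d\|^2 .
\]
The right half follows by taking $u=p$ in the definition of $\phi_c(v+d)$. Hence $\phi_c$ is differentiable at $v$ with gradient $\mu$. \qed

\end{document}
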